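\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Risk-sensitive Inverse Reinforcement Learning with Non-Convex Costs:\\ A Sharp Threshold for Halfspace Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential halfspace pruning infers an expert's coherent risk measure by solving one linear program per demonstration. Singh, Lacotte, Majumdar and Pavone proved it consistent for strictly convex costs and left the non-convex case open. This paper settles the question for generic smooth costs. Suppose that there are $L$ disturbance realizations, that the demonstrated states are dense in an $n$-dimensional set, that the expert leaves $k$ controls unsaturated, and that its worst-case distributions form a $j$-dimensional face of its risk envelope. If $j<k$ and $n+k\ge L$, then for almost every smooth cost, and for all polytopic envelopes at once, the algorithm recovers in the limit the expert's optimal risk and predicts an optimal action at every state. Apart from riskless actions and a degenerate case confined to a null set of states, this condition is sharp: when it fails, there is an open set of costs on which no method that returns an outer approximation of the envelope is consistent. We also prove finite-sample rates for the algorithm and extend the guarantee to unknown cost weights.
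\end{abstract}

\section{Introduction}

A robot that shares the road with a human driver has to anticipate whether the driver will brake behind an obstacle or steer around it. The answer depends on how the driver weighs unlikely but costly outcomes. Risk-sensitive Inverse Reinforcement Learning (IRL) \cite{Majumdar,Singh} models this attitude by a coherent risk measure \cite{Artzner}, that is, by a worst-case expectation over a set of distributions called the \emph{risk envelope}. The non-parametric method of \cite{Majumdar,Singh} starts from the probability simplex and uses the Karush--Kuhn--Tucker (KKT) conditions of each demonstration to cut away a halfspace.

The main theorem of Singh et al.\ \cite[Theorem~3]{Singh} states that the limit of this process reproduces the expert's actions, provided that the demonstrations are dense and the cost is strictly convex in the control. The choice between braking and steering already violates convexity, and \cite[Remark~3]{Singh} poses the problem of finding conditions for consistency without it. The obstacle is that KKT conditions are local. An envelope can make every observed action locally optimal and still overestimate its risk by so much that a different maneuver is predicted.

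Our starting point is that KKT conditions at \emph{neighboring states} constrain this overestimate. As a function of the state, it satisfies a system of homogeneous linear first-order partial differential equations. One such equation has many solutions. Two generic ones have only the zero solution in common, as can be seen by taking commutators. Counting the equations gives a dimension threshold above which local information determines the value of the risk, and with it the global minimizer.

\emph{Statement of contributions:} First, we prove that the pruning algorithm is consistent for almost every smooth cost when the demonstrations meet an explicit dimension condition (Theorem~\ref{thm:main}). The conclusion includes recovery of the optimal risk, which \cite[Theorem~3]{Singh} does not provide, and it extends to unknown cost weights (Section~\ref{sec:unknown}). Second, we show that the condition is sharp, both for this algorithm and for every method that outer-approximates the envelope (Theorem~\ref{thm:sharp}). Third, we give finite-sample guarantees for convex and non-convex costs, with exponents that depend only on the number of disturbances (Theorem~\ref{thm:rate}).

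\emph{Related Work:} The closest work is \cite{Singh}, which extends \cite{Majumdar}. Chen et al.\ \cite{Chen} accelerate the same algorithm in experiments by choosing disturbances actively, and Ratliff and Mazumdar \cite{Ratliff} fit parametric risk models by gradient methods. Li \cite{Li} imputes a non-parametric convex risk function from decisions when the losses are convex. We know of no earlier consistency theorem for pruning with non-convex costs, and of no earlier convergence rate for it.

Recovering preferences from choices is a classical subject in economics \cite{MasColell}. K\"ubler and Polemarchakis \cite{Kubler} identify beliefs from locally observed asset demand in incomplete markets. There, as here, variation of the decision problem compensates for a shortage of first-order conditions. In learning theory, regret bounds over arbitrary action sets are now available for linear objectives \cite{Cai,Sakaue,Gupta} and for general reward classes \cite{Joshi,Dewasurendra}. These results concern the cumulative loss of specially designed learners. They do not address whether an outer approximation of the envelope predicts correctly at every state.

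Several of our tools are borrowed. The commutator condition is modeled on the rank conditions of H\"ormander \cite{Hormander} and of nonlinear control \cite{Hermann}. ``Almost every'' is meant in the sense of prevalence \cite{Hunt}. To treat all envelopes at once we use more states than there are parameters, as in multijet transversality \cite{Golubitsky} and in Sontag's identifiability theorem \cite{Sontag}. Lemma~\ref{lem:depth} tracks a convex body by its distance function on an outer sphere, following Dudley \cite{Dudley} and Bronshtein \cite{Bronshtein}.

\section{Problem Formulation}

\subsection{Dynamics}

We use the single-period model of \cite{Singh}. At state $x$ the expert picks a control $u$ from a compact box $\U\subset\RR^m$ with non-empty interior. One of $L\ge2$ disturbances $w^{[1]},\dots,w^{[L]}$ then occurs. The dynamics $f$ and the cost function $C$ enter only through the \emph{cost vector}
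\[
g(x,u)=\big(C(f(x,u,w^{[i]}),u)\big)_{i=1}^L\in\RR^L .
\]
States range over a compact convex set $\St$ of dimension $n\ge1$. Passing to its affine hull, we take $\St\subset\RR^n$. Any map $g$ is a cost vector, since one can append a state coordinate that is zero on $\St$ and records the cost. We assume throughout that $g$ and $\partial_ug$ are continuous. \emph{Smooth} means $C^\infty$, and $|\cdot|$ is the Euclidean norm.

\subsection{Model of the Expert}

An \emph{envelope} is a non-empty compact convex subset $\Q$ of the probability simplex $\Delta^L\subset\RR^L$. Its risk measure, optimal risk and optimal actions are
\[
\rho_\Q(z)=\max_{v\in\Q}v^Tz,\qquad V_\Q(x)=\min_{u\in\U}\rho_\Q(g(x,u)),\qquad U_\Q(x)=\argmin_{u\in\U}\rho_\Q(g(x,u)).
\]
The expert has an unknown polytopic envelope $\Pp$. A \emph{demonstration} is a pair $(x,u)$ with $x\in\St$ and $u\in U_\Pp(x)$. The distributions for which $u$ satisfies the KKT conditions form the polytope
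\[
\K(x,u)=\{v\in\Delta^L : v^T\partial_ug(x,u)(u'-u)\ge0\ \text{ for all }u'\in\U\}.
\]

\begin{definition}[Stationarity]
A pair $(x,u)$ is \emph{stationary} for $\Q$ if some $v\in\Q\cap\K(x,u)$ satisfies $v^Tg(x,u)=\rho_\Q(g(x,u))$. We call $v$ a \emph{witness}.
\end{definition}

We use two standard facts.
\begin{itemize}
\item[(F1)] If $u\in U_\Q(x)$, then $(x,u)$ is stationary for $\Q$. Indeed, by Danskin's formula the derivative of the risk in the direction $u'-u$ is the maximum of $v^T\partial_ug(x,u)(u'-u)$ over the worst-case distributions $v\in\Q$. It is non-negative for each $u'\in\U$, and the minimax theorem gives one $v$ for all $u'$.
\item[(F2)] If $(x,u)$ is stationary for $\Q$ and the components of $g(x,\cdot)$ are strictly convex on a convex set $\U'\subseteq\U$ containing $u$, then $u$ is the unique minimizer of $\rho_\Q(g(x,\cdot))$ on $\U'$. Indeed, a witness gives $\rho_\Q(g(x,u'))\ge v^Tg(x,u')>v^Tg(x,u)$ for $u'\ne u$.
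\end{itemize}

\emph{Goal:} Call an envelope $\Q$ \emph{consistent} if $U_\Q(x)\subseteq U_\Pp(x)$ for every $x\in\St$. When the expert's action is unique, this says that $\Q$ predicts exactly that action. We want to determine when pruning converges to a consistent envelope.

\section{Risk-sensitive IRL: Non-Convex Costs}

\subsection{Known Cost Function}

Algorithm~\ref{alg} is the algorithm of \cite{Singh} in the form used in its convergence proof, where each linear program is solved over the current approximation \cite[Remark~2]{Singh}. The sets $\Pp_d$ decrease, so they converge in Hausdorff distance to $\Pp_\infty=\bigcap_d\Pp_d$.

\begin{algorithm}[h]
\caption{Sequential Halfspace Pruning \cite{Singh}}\label{alg}
\begin{algorithmic}[1]
\STATE $\Pp_0=\Delta^L$
\FOR{$d=1,2,\dots$}
\STATE Observe a demonstration $(x^d,u^d)$ and put $z^d=g(x^d,u^d)$
\STATE $\tau_d=\max\{v^Tz^d : v\in\Pp_{d-1}\cap\K(x^d,u^d)\}$
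\STATE $\Pp_d=\{v\in\Pp_{d-1}: v^Tz^d\le\tau_d\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first record what holds for every cost. Part (i) is the argument of \cite[Theorem~2]{Singh}.

\begin{theorem}[Stationarity in the Limit]\label{thm:limit}
(i) If the first $D$ demonstrations are stationary for an envelope $\Q$, then $\Q\subseteq\Pp_D$. In particular, the linear programs are feasible and $\Pp\subseteq\Pp_\infty$.
(ii) Every cluster point of the sequence $(x^d,u^d)$ is stationary for $\Pp_\infty$.
\end{theorem}

\begin{proof}
If $\Q\subseteq\Pp_{d-1}$, a witness for $\Q$ is feasible at step $d$. Hence $\tau_d\ge\rho_\Q(z^d)$ and $\Q\subseteq\Pp_d$. Induction and (F1) give (i).

Let $v^d$ solve the $d$-th program. Then $v^d\in\Pp_d\cap\K(x^d,u^d)$ and $\rho_{\Pp_\infty}(z^d)\le (v^d)^Tz^d$. Given a cluster point $(x,u)$, pass to a subsequence along which $(x^d,u^d,v^d)\to(x,u,v)$. By continuity, $v\in\Pp_\infty\cap\K(x,u)$ and $\rho_{\Pp_\infty}(g(x,u))\le v^Tg(x,u)$. So $v$ is a witness.
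\end{proof}

For strictly convex costs and dense states, part (ii) and (F2) give the convergence theorem of \cite{Singh}. Without convexity, the outcome depends on the following integers.

\begin{definition}[Informative Demonstrations]
A demonstration $(x,u)$ has \emph{type} $(k,j)$ if exactly $k$ components of $u$ lie strictly between their bounds and the face of $\Pp$ on which $v^Tg(x,u)$ is maximal has dimension $j$. The type and the demonstration are \emph{informative} if
\[
j=L-1,\qquad\text{or}\qquad j<k\ \text{ and }\ n+k\ge L .
\]
\end{definition}

In the case $j=L-1$ the action is riskless, since $g(x,u)$ is a multiple of the all-ones vector $\one$. A demonstration with $k\ge L-1$ is informative whatever $\Pp$ is. If the worst-case distribution is unique and $n\ge L-1$, one unsaturated control suffices.

We now describe the condition on the cost, which we take to be smooth on $\RR^n\times\RR^m$. A \emph{pattern} of type $(k,j)$ consists of a $k$-dimensional face $F$ of $\U$ and a $j$-dimensional affine subspace $A$ of $\{v:\one^Tv=1\}$. A \emph{critical point over $x$} is a critical point of $(u,v)\mapsto v^Tg(x,u)$ on $\aff F\times A$. A demonstration and its witness form such a point, with $F$ the smallest face containing $u$ and $A$ the affine hull of the worst-case face.

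If the Hessian at a critical point is invertible, the implicit function theorem continues the point to a smooth \emph{branch} $(u(x),v(x))$. Put $z(x)=g(x,u(x))$. Let $G(x)\in\RR^{L\times k}$ contain the derivatives of $g$ at $(x,u(x))$ with respect to the controls that are free on $F$, and let
\[
M(x)=\big[\,\one,\ G(x),\ z(x),\ \partial_1z(x),\dots,\partial_nz(x)\,\big].
\]
A differential operator $Y=\gamma(x)+\eta(x)\cdot\nabla$ is \emph{admissible} if $(\gamma,\eta)$ are the last $1+n$ entries of a smooth map $x\mapsto\kappa(x)\in\ker M(x)$. In that case
\begin{equation}\label{eq:adm}
Yz(x)\in\operatorname{range}[\,\one,\ G(x)\,].
\end{equation}
The commutator $[Y,Y']=YY'-Y'Y$ of first-order operators is again of first order, so it has a coefficient vector in $\RR^{1+n}$ at each point. By a \emph{bracket of length $i$} we mean an iterated commutator of $i$ operators.

\begin{definition}[Regular Costs]\label{def:reg}
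A critical point over $x$ is \emph{certified} if its Hessian is invertible, $M(x)$ has rank $L$, and the coefficient vectors at $x$ of the brackets of admissible operators of lengths $1,\dots,L-1$ span $\RR^{1+n}$. A smooth cost is \emph{regular} if, for each pattern of informative type with $j\le L-2$, all critical points over almost every state are certified.
\end{definition}

Certification is a finite rank test on the derivatives of $g$ of order at most $L$. Our main result, proved in Appendix~\ref{app:main}, shows that regularity is typical and that it replaces convexity.

\begin{theorem}[Convergence of Algorithm~\ref{alg} with Non-Convex Costs]\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] Let $\bar g$ be any smooth cost and let $N\ge L^2(L+1)$. For Lebesgue-almost every polynomial map $\pi:\RR^n\times\RR^m\to\RR^L$ of degree at most $N$, the cost $\bar g+\pi$ is regular. Moreover, for every polytope $\Pp$, it admits demonstrations with $j>k$ only at a null set of states.
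\item[(b)] Let $g$ be regular and let $\Pp\subseteq\Delta^L$ be any polytope. Take any sequence of demonstrations whose informative members have states dense in $\St$. Then
\[
V_{\Pp_\infty}(x)=V_\Pp(x)\quad\text{and}\quad U_{\Pp_\infty}(x)\subseteq U_\Pp(x)\qquad\text{for every }x\in\St .
\]
The excess risk of the predicted actions tends to zero uniformly:
\[
\lim_{D\to\infty}\ \sup_{x\in\St}\ \sup_{\hat u\in U_{\Pp_D}(x)}\big[\rho_\Pp(g(x,\hat u))-V_\Pp(x)\big]=0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The exceptional set of polynomials does not depend on $\Pp$, on its number of vertices, or on the demonstrations. The expert's action need not be unique and may jump between local minima as the state varies. Taking $\bar g=0$ shows that almost every polynomial cost of degree at most $N$ is regular.
\end{remark}

\subsubsection{Example: One Control and Three Disturbances}\label{sec:example}

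Let $L=3$, $m=1$ and $n=2$. Choose affine coordinates $(\beta_0,\beta_1)$ on the simplex, centered at its barycenter, and let $\Pp$ be the single point $\beta=0$. Define the cost by
\[
v^Tg(x,u)=c(u)+\beta_0+\beta_1x_1+u\,\big(\beta_0+\beta_1(x_1+x_2)\big).
\]
Here $c$ is any smooth function whose unique global minimizer is $u=0$, an interior point with $c''(0)>0$. The expert always plays $u=0$, and $\K(x,0)$ is the segment $\beta_0+\beta_1(x_1+x_2)=0$. When $x_2\ne0$, a single linear program over $\Delta^3$ strictly overestimates the expert's risk.

The operators $\partial_2$ and $1+x_2\partial_1$ are admissible. The proof of Lemma~\ref{lem:error} shows that they annihilate the limiting overestimate $\psi(x)=\rho_{\Pp_\infty}(z(x))-c(0)$. Their commutator $\partial_1$ then annihilates it too, and so $\psi=0$. If the states are confined to the line $x_2=-1$, only the equation $\psi=\partial_1\psi$ remains. Its positive solution $e^{x_1}$ underlies the counterexamples of Section~\ref{sec:sharp}.

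\subsection{Unknown Cost Function}\label{sec:unknown}

Suppose that $g=\Phi c$, with a known feature matrix $\Phi(x,u)\in\RR^{L\times H}$ and unknown weights $c\in\Delta^H$. For this case \cite{Singh} proposes pruning in the product variables $vc^T$, without a consistency theorem. That procedure is Algorithm~\ref{alg} for the cost vector $\Phi\in\RR^{LH}$ and the polytope $\{vc^T:v\in\Pp\}\subset\Delta^{LH}$. Theorem~\ref{thm:main} therefore applies with $LH$ in place of $L$.

This polytope has dimension at most $L-1$. Hence, if $m\ge L$ and $n+m\ge LH$, every unsaturated demonstration is informative. For almost every smooth $\Phi$, a dense sequence of such demonstrations then gives consistency for all $\Pp$ and $c$.

\section{Risk-sensitive IRL: Sharpness and Rates}

\subsection{Uninformative Demonstrations}\label{sec:sharp}

By Theorem~\ref{thm:main}(a), types with $j>k$ are generically confined to null sets of states. We now show that every other uninformative type admits counterexamples that persist under perturbation.

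Call a method \emph{conservative} if it maps the cost and the first $D$ demonstrations to an envelope $\R_D$ that contains every polytope under which those demonstrations are optimal. This is what it means to guarantee an outer approximation of $\Pp$. Algorithm~\ref{alg} is conservative by Theorem~\ref{thm:limit}(i). The next result is proved in Appendix~\ref{app:sharp}.

\begin{theorem}[Sharpness of the Threshold]\label{thm:sharp}
Fix $n,m\ge1$, $L\ge2$ and an uninformative type $(k,j)$ with $j\le k\le m$. There are a ball $\St\subset\RR^n$, a box $\U\subset\RR^m$, a polytope $\Pp$, and a non-empty set of smooth costs, open for the $C^4$ norm on a compact neighborhood of $\St\times\U$, with the following properties. For each of these costs, the expert has a unique action at every $x\in\St$, of type $(k,j)$. For every sequence of demonstrations:
\begin{itemize}
\item[(i)] For all $D\le\infty$, $x\in\St$ and $\hat u\in U_{\Pp_D}(x)$, we have $\rho_\Pp(g(x,\hat u))-V_\Pp(x)\ge1/5$.
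\item[(ii)] For every conservative method, no Hausdorff cluster point of the sequence $\R_D$ is consistent.
\end{itemize}
\end{theorem}

In particular, for unsaturated actions with a unique worst-case distribution, pruning is generically consistent if and only if $n+m\ge L$.

\begin{remark}
In (ii) the failure may be a tie between the expert's action and a suboptimal one, and this possibility cannot be excluded. Replace line 4 of Algorithm~\ref{alg} by the global value $\tau_d=V_{\Pp_{d-1}}(x^d)$. The resulting method is conservative, because $V_\Q$ increases with $\Q$. Passing to the limit in $\rho_{\Pp_\infty}(z^d)\le V_{\Pp_{d-1}}(x^d)$ shows that, for any continuous cost, each cluster point of the demonstrations is among the global minimizers for its limiting envelope.
\end{remark}

\subsection{Finitely Many Demonstrations}

The estimate behind Theorem~\ref{thm:main} bounds the error of an envelope by the depth of the cuts that it would receive. Since deep cuts are rare, we obtain rates. The proof is in Appendix~\ref{app:rate}.

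\begin{theorem}[Convergence Rates]\label{thm:rate}
Let $Z=\max_{\St\times\U}|g|$.
\begin{itemize}
\item[(a)] Suppose that each component of $g(x,\cdot)$ is $\mu$-strongly convex on $\U$ for all $x\in\St$. Let $\hat u^d\in U_{\Pp_{d-1}}(x^d)$ be the action predicted before $u^d$ is revealed. For every sequence of demonstrations, dense or not,
\[
\sum_{d=1}^\infty|\hat u^d-u^d|^L\le C_L\,(Z/\mu)^{L/2},
\]
where $C_L$ depends only on $L$.
\item[(b)] Let $g$ be regular, and suppose that the expert's action is unique and informative on an open set $O\subseteq\St$. Let the demonstrations be i.i.d., with a state density bounded away from zero on $O$. Then there is a dense open subset $O_0$ of $O$ such that, for each compact $K\subset O_0$,
\[
\EE\int_K\big(V_{\Pp_D}(x)-V_\Pp(x)\big)\,dx\le C\,D^{-1/L}\qquad(D\ge1),
\]
with $C$ independent of $D$. The integrand bounds the excess risk of every $\hat u\in U_{\Pp_D}(x)$.
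\end{itemize}
\end{theorem}

\section{Discussion and Conclusions}

We have determined the types of demonstration for which halfspace pruning is consistent with generic smooth costs. Each additional state dimension substitutes for one unsaturated control, as long as the unsaturated controls outnumber the dimension of the worst-case face. Above the threshold, linear programs built from first-order conditions suffice. Below it, there are stable examples that defeat every conservative method, including those that solve global optimization problems.

Three questions remain. First, a cost with special structure, such as a symmetry that makes some state variables irrelevant, may be exceptional, and Definition~\ref{def:reg} must then be checked directly. Second, the non-convex rate is local, and we do not claim that either exponent in Theorem~\ref{thm:rate} is optimal. Finally, the analysis assumes exact demonstrations in a single decision period. It does not cover noise or the multi-step model of \cite{Singh}, in which part of the expert's policy is unobserved.

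\appendix
\section{Theoretical Guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first reduce certification to finitely many operators. Where $M$ has rank $L$, the matrix
\[
\Pi=\det(MM^T)\,I-M^T\operatorname{adj}(MM^T)\,M
\]
is a positive multiple of the orthogonal projector onto $\ker M$. Its columns define admissible operators $Y_1,\dots,Y_{n+k+2}$, and every admissible operator is a combination of these with smooth coefficients. For smooth functions $\alpha,\alpha'$ we have
\[
[\alpha Y,\alpha'Y']=\alpha\alpha'[Y,Y']+\alpha(\eta\cdot\nabla\alpha')Y'-\alpha'(\eta'\cdot\nabla\alpha)Y .
\]
By induction, a bracket of admissible operators is a smooth combination of brackets of the $Y_i$ of no greater length. Let the columns of $\Lambda(x)$ be the coefficient vectors of all brackets of the $Y_i$ of length at most $L-1$. The spanning condition in Definition~\ref{def:reg} is then equivalent to $\det(\Lambda\Lambda^T)\ne0$.

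\begin{lemma}[Existence of a certified critical point]\label{lem:model}
Let $j<k$, $j\le L-2$ and $n+k\ge L$. For every pattern $(F,A)$ of type $(k,j)$ and every $v\in A$, some smooth cost has a certified critical point with second component $v$.
\end{lemma}

\begin{proof}
Put $p=k-j\ge1$, $q=L-1-j\ge1$ and $\ell=\max\{q-p,0\}$. Then $\ell\le n-1$ and $\ell\le q-1$. Let the columns of $E$ be a basis of the direction space of $A$, and complete them to a basis $[E,E']$ of $\one^\perp$. The map
\[
g\mapsto(c,a,b)=(v^Tg,\ E^Tg,\ E'^Tg)\in\RR\times\RR^j\times\RR^q
\]
is a linear isomorphism taking $\one$ to $(1,0,0)$. Write the free controls as $(s,t)\in\RR^j\times\RR^p$, and let $\epsilon_0,\dots,\epsilon_{q-1}$ be the standard basis of $\RR^q$. Define
\[
c=|s|^2+|t|^2,\qquad a=s,\qquad b=b_0(x)+\sum_{i=1}^pt_ib_i(x),
\]
where
\[
b_0=\epsilon_0+\sum_{i=1}^\ell x_i\epsilon_i,\qquad b_1=b_0+\sum_{i=1}^\ell (x_n)^i\epsilon_i .
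\]
The vectors $b_2,\dots,b_p$ are $\epsilon_{\ell+1},\dots,\epsilon_{q-1}$ followed by zeros, which is possible because $q-1-\ell\le p-1$.

Parametrize $A$ by $v+E\lambda$. The function $c+\lambda^Ta$ has a critical point with invertible Hessian at $(s,t,\lambda)=0$, over every $x$. Along this branch the columns of $M$ are $(1,0,0)$, the $j$ coordinate vectors of the $a$-block, the vectors $(0,0,b_i)$ for $0\le i\le p$, and the vectors $(0,0,\partial_lb_0)$. They span $\RR^L$.

The operators $\partial_l$ with $l>\ell$ are admissible because $\partial_lz=0$, and they include $\partial_n$. The operator $Y=1+\sum_{i=1}^\ell(x_n)^i\partial_i$ is admissible because $Yz=\partial_{t_1}g$. At $x=0$, the coefficients of $Y$ are those of the identity. For $1\le i\le\ell$, commuting $\partial_n$ with $Y$ a total of $i$ times gives $i!\,\partial_i$ at $x=0$. These brackets have length at most $\ell+1\le L-1$, and together with the $\partial_l$ they span $\RR^{1+n}$.
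\end{proof}

\begin{lemma}[Reduction to a branch]\label{lem:branch}
Let $g$ be regular, and let $\D$ be a set of informative demonstrations whose states are dense in an open ball $O\subseteq\St$. There is an open ball $B\subseteq O$ for which one of the following holds.
\begin{itemize}
\item[(I)] $V_\Q=V_\Pp$ on $B$ for every envelope $\Q\supseteq\Pp$.
\item[(II)] Some pattern $(F,A)$ has a branch that is certified throughout $B$, with $u(x)$ in the relative interior of $F$ and in $U_\Pp(x)$ for all $x\in B$. Moreover, $(x,u(x))\in\D$ for a dense set of $x\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many pairs $(F,\Pp')$ of faces of $\U$ and $\Pp$ for which $(F,\aff\Pp')$ has informative type with $j\le L-2$. Choose $\bar x\in O$ over which all critical points of these patterns are certified. Those in the compact sets $F\times\Pp'$ are isolated, hence finite in number. By compactness and local uniqueness in the implicit function theorem, there is a ball $O'\subseteq O$ around $\bar x$ over which every critical point in these sets lies on one of finitely many branches. After shrinking $O'$, all these branches are certified throughout $O'$.

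Divide the members of $\D$ over $O'$ into finitely many classes. Those with $j=L-1$ form one class. Each remaining member is assigned to a branch of its own pattern on which it lies. A finite union of nowhere dense sets is nowhere dense, so the states of one class are dense in some ball $B\subseteq O'$.

If this class has $j=L-1$, its cost vectors $z$ are multiples of $\one$. At its states, $V_\Pp\le V_\Q\le\rho_\Q(z)=\rho_\Pp(z)=V_\Pp$, and (I) follows by continuity. Otherwise, shrink $B$ around one state of the class so that $u(x)$ stays in the relative interior of $F$. Optimality extends from a dense subset to $B$ by continuity, which gives (II).
\end{proof}

In case (II), define for $x\in B$ and an envelope $\Q\supseteq\Pp$
\[
\psi_\Q(x)=\rho_\Q(z(x))-\rho_\Pp(z(x)),\qquad
\delta_\Q(x)=\rho_\Q(z(x))-\max_{v\in\Q\cap\K(x,u(x))}v^Tz(x).
\]
Thus $\psi_\Q$ is the overestimate of the expert's risk, and $\delta_\Q$ is the depth of the cut that the demonstration at $x$ would make in $\Q$. The function $\delta_\Q$ is non-negative, bounded and lower semicontinuous. It vanishes exactly where $(x,u(x))$ is stationary for $\Q$. Also,
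\begin{equation}\label{eq:gap}
0\le V_\Q-V_\Pp\le\psi_\Q\quad\text{on }B .
\end{equation}

\begin{lemma}[Error bound]\label{lem:error}
In case (II), for each compact $K\subset B$ there is a constant $C$ such that every envelope $\Q\supseteq\Pp$ satisfies
\[
\int_K\psi_\Q\le C\Big(\int_B\delta_\Q\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Choose smooth $\zeta,\chi:B\to[0,1]$ with compact supports, such that $\zeta=1$ on $K$ and $\chi=1$ on $\operatorname{supp}\zeta$. Choose $s_0\in(0,1]$ smaller than the distance from $\operatorname{supp}\chi$ to $\partial B$. Constants below do not depend on $\Q$. Write $h=\rho_\Q\circ z$, $\psi=\psi_\Q$, $\delta=\delta_\Q$ and $\bar\delta=\int_B\delta$.

The functions $h$ and $\rho_\Pp\circ z$ are locally Lipschitz, hence differentiable almost everywhere. Fix $x\in\operatorname{supp}\chi$ where both are differentiable. Let $\tilde v$ maximize $v^Tz(x)$ over $\Q$, let $\hat v$ maximize it over $\Q\cap\K(x,u(x))$, and let $v'$ be a witness for $\Pp$.

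The functions $h-\tilde v^Tz$ and $\rho_\Pp\circ z-v'^Tz$ are non-negative and vanish at $x$, so their gradients vanish there. Therefore $Y\psi(x)=(\tilde v-v')^TYz(x)$ for any first-order operator $Y$. Since $u(x)$ is in the relative interior of $F$, both $\hat v$ and $v'$ annihilate $G(x)$, and both sum to one. For admissible $Y$, \eqref{eq:adm} thus gives $(\hat v-v')^TYz(x)=0$, and
\begin{equation}\label{eq:pde}
Y\psi(x)=(\tilde v-\hat v)^TYz(x)=\gamma(x)\delta(x)+\sum_{l=1}^n\eta_l(x)\,(\tilde v-\hat v)^T\partial_lz(x).
\end{equation}

Let $0<s\le s_0$. Add the inequalities $h(x\pm se_l)\ge\tilde v^Tz(x\pm se_l)$ and $h(x\mp se_l)\ge\hat v^Tz(x\mp se_l)$, and expand $z$ to second order. The two choices of sign give
\[
s\,|(\tilde v-\hat v)^T\partial_lz(x)|\le h(x+se_l)-2h(x)+h(x-se_l)+\delta(x)+Cs^2 .
\]
Substitute this into \eqref{eq:pde} and integrate against $\chi$. By translation, the second difference can be moved from $h$ to $\chi$. Since $|h|\le\max_{\St\times\U}|g|$, its integral is at most $Cs^2$. Hence
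\[
\int\chi\,|Y_i\psi|\le C\,(s+\bar\delta/s)\qquad\text{for each }i .
\]
We have $\bar\delta\le C_0$ for a constant $C_0>0$. Taking $s=s_0(\bar\delta/C_0)^{1/2}$, or letting $s\to0$ if $\bar\delta=0$, gives $\int\chi|Y_i\psi|\le C\bar\delta^{1/2}$.

Finally, $\Lambda$ has the smooth right inverse $\Lambda^T(\Lambda\Lambda^T)^{-1}$ on $B$. So the identity operator is a smooth combination of brackets of the $Y_i$. Expanding the brackets yields $\mathrm{Id}=\sum_iT_iY_i$, where the $T_i$ are linear differential operators with smooth coefficients. Taking formal adjoints gives $\zeta=\sum_iY_i^*T_i^*\zeta$. One integration by parts, which is valid for the locally Lipschitz function $\psi\ge0$, now gives
\[
\int_K\psi\le\int\zeta\psi=\sum_i\int(T_i^*\zeta)\,Y_i\psi\le C\sum_i\int\chi\,|Y_i\psi|\le C\bar\delta^{1/2}.\qedhere
\]
\end{proof}

We can now prove both parts of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
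\emph{Part (a).} We use the following facts on semi-algebraic sets \cite[Chapters 2 and 9]{BCR}. Projections preserve semi-algebraicity and do not increase dimension. The dimension of a semi-algebraic family is at most that of its base plus that of its largest fiber. A semi-algebraic set is a finite union of smooth submanifolds of no greater dimension.

Fix a $k$-dimensional face $F$ of $\U$ and an integer $j\le L-1$. There are finitely many such choices. Describe $A=\{v_0+E\lambda\}$ by $\omega=(v_0,E)$, where $\one^Tv_0=1$, $\one^TE=0$ and $E\in\RR^{L\times j}$ has rank $j$. These parameters form a semi-algebraic set of dimension $(L-1)(j+1)<r$, where $r=L^2$. Let $J$ be the vector space of \emph{jets}, that is, lists of the partial derivatives of order at most $L$ at one point of a map $\RR^n\times\aff F\to\RR^L$. We define a semi-algebraic family of bad sets $J_\omega\subset J$ with
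\begin{equation}\label{eq:codim}
\dim J_\omega\le\dim J-k-1 .
\end{equation}

If $j>k$, let $J_\omega$ be the subspace $E^Tg=0$. It satisfies \eqref{eq:codim} and contains the jet at every critical point.

Now let $(k,j)$ be informative with $j\le L-2$. Fix $\omega$ and $v=v_0+E\lambda$. Criticality means that $E^Tg=0$ and $v^TG=0$. These equations define a subspace of $J$ of codimension $j+k$. Let $\sigma$ be the Hessian determinant. By implicit differentiation, the derivatives of the branch up to order $L-1$ are polynomials in $\omega$, $\lambda$, the jet and $1/\sigma$. The same is then true of the derivatives of $M$ up to order $L-2$, and hence of $\Lambda$. For a large integer $\nu$,
\[
\Theta=\sigma^\nu\det(MM^T)\det(\Lambda\Lambda^T)
\]
is therefore a polynomial in $\omega$, $\lambda$ and the jet, and is divisible by $\sigma$. A critical point is certified exactly when $\Theta\ne0$. By Lemma~\ref{lem:model}, $\Theta$ does not vanish identically on the subspace of critical jets. So the uncertified critical jets have dimension at most $\dim J-j-k-1$. Let $J_\omega$ be their union over $\lambda\in\RR^j$. It satisfies \eqref{eq:codim}.

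In both cases, $W=\bigcup_\omega(J_\omega)^r$ is a semi-algebraic subset of $J^r$ of codimension greater than $rk$. Consider the smooth map
\[
\Psi:(\pi,x^1,\dots,x^r,u^1,\dots,u^r)\mapsto\big(\text{jet of }\bar g+\pi\text{ at }(x^i,u^i)\big)_{i=1}^r,
\]
defined for distinct $x^i\in\RR^n$ and arbitrary $u^i\in\aff F$. It is a submersion. To see this, take a linear function $\xi$ with distinct values at the $x^i$. Multiplying $\prod_{i'\ne i}(\xi(x)-\xi(x^{i'}))^{L+1}$ by polynomial maps of degree at most $L$ produces every jet at the $i$-th point and the zero jet at the others. The degree needed is at most $r(L+1)-1\le N$.

It follows that $\Psi^{-1}(W)$ is a finite union of submanifolds of codimension greater than $rk$. Forgetting the $rk$ coordinates $u^i$ maps it to a null set of tuples $(\pi,x^1,\dots,x^r)$. By Fubini's theorem, for almost every $\pi$ the section of this set is null in $(\RR^n)^r$.

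Fix such a $\pi$ and then any $\omega$. Let $X_\omega$ be the set of $x$ such that the jet of $\bar g+\pi$ at $(x,u)$ lies in $J_\omega$ for some $u\in\aff F$. It is a projection of a closed set, hence measurable. Apart from tuples with a repeated entry, $(X_\omega)^r$ lies in the null section. Hence $X_\omega$ is null, for every $\omega$. The informative case gives regularity. The case $j>k$ gives the second assertion, since a polytope has finitely many faces.

\emph{Part (b).} Let $O\subseteq\St$ be an open ball, and apply Lemma~\ref{lem:branch} to the informative demonstrations. In case (I), $V_{\Pp_\infty}=V_\Pp$ on $B$. In case (II), every pair $(x,u(x))$ with $x\in B$ is a cluster point of the demonstrations. Theorem~\ref{thm:limit}(ii) gives $\delta_{\Pp_\infty}=0$ on $B$. By Lemma~\ref{lem:error}, the continuous non-negative function $\psi_{\Pp_\infty}$ vanishes on $B$, and \eqref{eq:gap} again gives $V_{\Pp_\infty}=V_\Pp$ there.

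The two continuous functions thus agree on a dense subset of $\St$, hence on $\St$. For $D\le\infty$ and $\hat u\in U_{\Pp_D}(x)$, the inclusion $\Pp\subseteq\Pp_D$ gives
\begin{equation}\label{eq:excess}
0\le\rho_\Pp(g(x,\hat u))-V_\Pp(x)\le V_{\Pp_D}(x)-V_\Pp(x).
\end{equation}
The right side equals $V_{\Pp_D}(x)-V_{\Pp_\infty}(x)$, which is at most $\max_{\St\times\U}|g|$ times the Hausdorff distance between $\Pp_D$ and $\Pp_\infty$. This proves consistency and uniform convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We construct a cost with a risky optimal action and a safe suboptimal one. We then find a second envelope that satisfies all the expert's KKT conditions but prefers the safe action.

Put $p=k-j$ and $q=L-1-j$. As the type is uninformative, $q\ge1$, and either $p=0$, or $p\ge1$ and $n+p\le q$. Blocks of dimension zero are omitted below. Let $v_0$ be the barycenter of $\Delta^L$. Choose a basis $[E,E']$ of $\one^\perp$, with $j$ and $q$ columns, scaled so that $v_0+E\lambda+E'\beta\in\Delta^L$ whenever $\|\lambda\|_\infty\le1$ and $\|\beta\|_\infty\le2$. Describe costs by $(c,a,b)=(v_0^Tg,E^Tg,E'^Tg)$, and set
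\[
\Pp=\{v_0+E\lambda:\|\lambda\|_\infty\le1\},\qquad\text{so that}\quad\rho_\Pp(g)=c+\|a\|_1 .
\]
Let $\U=[-1,1]^j\times[-1,1]^p\times[0,1]^{m-k}$, with points $u=(s,t,y)$. Let $\U_1$ and $\U_2$ be its subsets on which $|u|\le1/2$ and $|u|\ge1/2$, and let $u^\dagger=(1,\dots,1)$. Take a smooth $\chi:\RR^m\to[0,1]$ equal to $1$ for $|u|\le2/3$ and to $0$ for $|u|\ge1$. The base cost $\bar g$ is
\[
\bar c=\chi\Big(|u|^2+\sum_iy_i\Big)+\frac{1-\chi}{4},\qquad\bar a=\chi s,\qquad\bar b=\chi\Big(\bar b_0(x)+\sum_{i=1}^pt_i\bar b_i(x)\Big).
\]
If $p=0$, let $\bar b_0=e_1$. If $p\ge1$, split $\RR^q=\RR\times\RR^n\times\RR^{q-n-1}$ and let
\[
\bar b_0(x)=(1,x,0),\qquad\bar b_1=\partial_1\bar b_0-\bar b_0 .
\]
In this case let $\bar b_2,\dots,\bar b_{q-n}$ be the standard basis of the last factor. Note that $p\le q-n$.

Let $g$ be sufficiently $C^4$-close to $\bar g$ on $\{|x|\le2\}\times[-2,2]^m$, and consider states with $|x|\le1$. On $\U_1$, each component of $\bar g$ is $\bar c$ plus an affine function of $(s,t)$. Hence the components of $g(x,\cdot)$ are strictly convex on $\U_1$ and have positive $y$-derivatives there. Also $\bar c\ge1/4$ on $\U_2$ and $\bar g(x,u^\dagger)=\one/4$, so
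\begin{equation}\label{eq:wells}
\rho_\Pp(g(x,u))\ge0.24\quad(u\in\U_2),\qquad \rho_{\Delta^L}(g(x,u^\dagger))\le1/3 .
\end{equation}

For $\bar g$, the pattern $(\{y=0\},\aff\Pp)$ has the branch $(u,\lambda)=0$, with invertible Hessian. For $g$ it therefore has a branch $(u(x),\lambda(x))$ that is $C^3$-close to zero. Put $z(x)=g(x,u(x))$. Along the branch $a=0$ and $|c|\le0.04$, and $v_0+E\lambda(x)$ is a witness for $\Pp$. By (F2) and \eqref{eq:wells}, $u(x)$ is the expert's unique action. Its type is $(k,j)$, and every action in $\U_2$ has excess risk at least $1/5$.

\begin{lemma}[A competing envelope]\label{lem:compete}
There is a closed ball $\St$ around $0$ such that, for each $g$ sufficiently close to $\bar g$, some envelope $\Q$ has the following property. For all $x\in\St$, the pair $(x,u(x))$ is stationary for $\Q$ and $\rho_\Q(z(x))\ge1/2$.
\end{lemma}

\begin{proof}
Let $b_0(x)=b(x,u(x))$. Let $b_1(x),\dots,b_p(x)$ be the columns of $\partial_tb-\partial_sb\,(\partial_sa)^{-1}\partial_ta$, evaluated on the branch. Each $b_i$ is $C^3$-close to $\bar b_i$. We first find a continuous $\beta:\St\to\RR^q$ with $\|\beta\|_\infty\le2$ such that, for all $x,x'\in\St$,
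\begin{equation}\label{eq:beta}
\beta(x)^Tb_i(x)=0\quad(1\le i\le p),\qquad\beta(x)^Tb_0(x)\ge\max\{3/4,\ \beta(x')^Tb_0(x)\}.
\end{equation}
If $p=0$, take $\beta\equiv e_1$ and let $\St$ be the unit ball.

If $p\ge1$, put $b_i=\bar b_i$ for $p<i\le q-n$. The $q$ vectors $b_0,\partial_1b_0,\dots,\partial_nb_0,b_2,\dots,b_{q-n}$ form a basis of $\RR^q$, because they do so for $\bar g$. Expand $b_1$ in this basis, and let $\gamma$ and $\eta_l$ be the coefficients of $b_0$ and $\partial_lb_0$. Then $(\gamma,\eta)$ is $C^2$-close to $(-1,e_1)$. Solve the non-characteristic Cauchy problem
\[
\gamma\psi+\eta\cdot\nabla\psi=0,\qquad\psi=1+|x|^2\ \text{ on }\{x_1=0\},
\]
by the method of characteristics. The flow of an ordinary differential equation depends continuously in $C^2$ on its vector field in $C^2$. So the solution exists on $\{|x|\le1/4\}$ and is $C^2$-close to
\[
\bar\psi=e^{x_1}(1+x_2^2+\dots+x_n^2).
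\]
Define $\beta(x)$ by its values on the basis:
\[
\beta^Tb_0=\psi,\qquad\beta^T\partial_lb_0=\partial_l\psi,\qquad\beta^Tb_i=0\quad(2\le i\le q-n).
\]
The equation for $\psi$ gives $\beta^Tb_1=0$.

For the base cost we have $\bar\psi(0)=1$, $\nabla^2\bar\psi(0)\succeq I$ and $\bar\beta(0)=(1,e_1,0)$. Fix $\St\subseteq\{|x|\le1/4\}$ so small that $\bar\psi>3/4$, $\nabla^2\bar\psi\succ I/2$ and $\|\bar\beta\|_\infty<2$ on $\St$. These bounds persist for $g$ close to $\bar g$. The second derivatives of $b_0$ are small, so for each $x'\in\St$ the function $x\mapsto\psi(x)-\beta(x')^Tb_0(x)$ is convex on $\St$. Its value and gradient vanish at $x'$, so it is non-negative. This proves \eqref{eq:beta}.

Now let $\Q=\Pp+E'\operatorname{conv}\beta(\St)\subseteq\Delta^L$. Since $a=0$ on the branch, \eqref{eq:beta} gives $\rho_\Q(z(x))=c+\beta(x)^Tb_0(x)\ge1/2$. Put
\[
\alpha^T=-\beta^T\partial_sb\,(\partial_sa)^{-1},\qquad v=v_0+E(\lambda+\alpha)+E'\beta,
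\]
with everything evaluated at $x$. Both $\lambda$ and $\alpha$ are small, the latter because $\partial_s\bar b=0$ on $\U_1$. So $v\in\Q$, and $v$ attains $\rho_\Q(z(x))$. The $s$-derivative of $v^Tg$ is $\alpha^T\partial_sa+\beta^T\partial_sb=0$. Its $t_i$-derivative is $\beta^Tb_i=0$, and its $y$-derivatives are positive. Thus $v$ is a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part (i).} By Lemma~\ref{lem:compete} and Theorem~\ref{thm:limit}(i), $\Q\subseteq\Pp_D$ for all $D\le\infty$. For $u\in\U_1$, (F2) and \eqref{eq:wells} give
\[
\rho_{\Pp_D}(g(x,u))\ge\rho_\Q(g(x,u))\ge\rho_\Q(z(x))\ge1/2>\rho_{\Pp_D}(g(x,u^\dagger)).
\]
So every predicted action lies in $\U_2$, where the excess risk is at least $1/5$.

\emph{Part (ii).} Suppose that a cluster point $\R$ is consistent, so that $U_\R(x)=\{u(x)\}$ on $\St$. For an envelope $\Q'$ let
\[
\Gamma(\Q')=\min_{x\in\St,\ u\in\U_2}\big[\rho_{\Q'}(g(x,u))-\rho_{\Q'}(z(x))\big].
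\]
This is continuous in Hausdorff distance, and $\Gamma(\R)>0$ by compactness. Choose $\theta\in(0,1)$ so small that $\R'=(1-\theta)\R+\theta\Q$ has $\Gamma(\R')>0$. Each demonstration has a witness for $\R$, by (F1), and a witness for $\Q$. The set $\K(x^d,u^d)$ is convex and $\rho_{\R'}=(1-\theta)\rho_\R+\theta\rho_\Q$. So the corresponding mixture $v^d$ of the two witnesses is a witness for $\R'$.

Given $D\ge1$, let $\Pp'$ be the convex hull of $v^1,\dots,v^D$ and of a finite subset of $\R'$ dense enough that $\Gamma(\Pp')>0$. The first $D$ demonstrations are stationary for $\Pp'$. They minimize its risk over $\U_1$ by (F2), and over $\U$ because $\Gamma(\Pp')>0$. As the method is conservative, $v^1\in\Pp'\subseteq\R_D$.

This holds for every $D$, so $v^1\in\R$. Therefore $\rho_\R(z^1)\ge\rho_{\R'}(z^1)$, which implies $\rho_\R(z^1)\ge\rho_\Q(z^1)\ge1/2$. But $\rho_\R(z^1)=V_\R(x^1)\le1/3$ by \eqref{eq:wells}, a contradiction.
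\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\delta_d=\rho_{\Pp_{d-1}}(z^d)-\tau_d$ be the depth of the $d$-th cut. Note that $\rho_{\Pp_d}(z^d)=\tau_d$.

\begin{lemma}[Total depth of the cuts]\label{lem:depth}
There is a constant $C'_L$, depending only on $L$, such that $\sum_d\delta_d^{L/2}\le C'_LZ^{L/2}$.
\end{lemma}

\begin{proof}
We work in the hyperplane $\one^Tv=1$. The simplex lies within distance $1$ of its barycenter. Let $\Sigma$ be the concentric sphere of radius $2$, with its uniform probability measure. It has dimension $L-2$, so a ball of radius $\varrho\le1$ centered on $\Sigma$ has measure at least $c_L\varrho^{L-2}$. Define
\[
h_d=\dist(\cdot,\Pp_d)^2-\dist(\cdot,\Pp_{d-1})^2\ge0 .
\]
The squared distance to a convex set has a $2$-Lipschitz gradient. Hence $\nabla h_d$ is $4$-Lipschitz, and non-negativity gives $|\nabla h_d|^2\le8h_d$. So $\sqrt{h_d}$ is $\sqrt2$-Lipschitz.

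Suppose that $\delta_d>0$. Let $z'\neq0$ be the projection of $z^d$ onto $\one^\perp$, and put $\theta=z'/|z'|$ and $\varepsilon=\delta_d/|z'|$. The cut lowers the maximum of $\theta^Tv$ by $\varepsilon$, and $\delta_d/Z\le\varepsilon\le\sqrt2$. Let $v$ attain that maximum on $\Pp_{d-1}$, and choose $s\ge1$ with $y=v+s\theta\in\Sigma$. Then $\dist(y,\Pp_{d-1})=s$ and $\dist(y,\Pp_d)\ge s+\varepsilon$, so $h_d(y)\ge2\varepsilon$.

It follows that $h_d\ge\varepsilon/2$ within distance $\sqrt\varepsilon/2$ of $y$. Hence $\int_\Sigma h_d\ge c_L2^{1-L}(\delta_d/Z)^{L/2}$. The functions $h_d$ telescope, and their sum is at most $9$ on $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Part (a).} Let $v^d\in\Pp_{d-1}\cap\K(x^d,u^d)$ solve the $d$-th linear program. Strong convexity and the optimality of $\hat u^d$ give
\[
\tau_d+\tfrac\mu2|\hat u^d-u^d|^2\le(v^d)^Tg(x^d,\hat u^d)\le\rho_{\Pp_{d-1}}(g(x^d,\hat u^d))\le\rho_{\Pp_{d-1}}(z^d)=\tau_d+\delta_d .
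\]
Thus $|\hat u^d-u^d|^L\le(2\delta_d/\mu)^{L/2}$, and Lemma~\ref{lem:depth} applies.

\emph{Part (b).} Apply Lemma~\ref{lem:branch} to every open ball in $O$, taking for $\D$ all pairs $(x,u)$ with $x\in O$ and $u\in U_\Pp(x)$. The union $O_0$ of the resulting balls is open and dense in $O$. A compact subset of $O_0$ is a finite union of compact subsets of these balls, so we may assume that $K$ lies in one ball $B$. In case (I) the integral is zero.

In case (II), uniqueness of the expert's action gives $\delta_d=\delta_{\Pp_{d-1}}(x^d)$ whenever $x^d\in B$. The state $x^d$ is independent of $\Pp_{d-1}$ and has density bounded below on $B$. Hence $\EE\int_B\delta_{\Pp_{d-1}}\le C\,\EE\delta_d$. For $d\le D$ we have $\psi_{\Pp_D}\le\psi_{\Pp_{d-1}}$, so Lemma~\ref{lem:error} and averaging over $d$ give
\[
\EE\Big(\int_K\psi_{\Pp_D}\Big)^2\le C\,\EE\Big[\frac1D\sum_{d=1}^D\delta_d\Big]\le C\,\EE\Big[\Big(\frac1D\sum_{d=1}^D\delta_d^{L/2}\Big)^{2/L}\Big]\le C\,D^{-2/L}.
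\]
The last step is Lemma~\ref{lem:depth}. The Cauchy--Schwarz inequality and \eqref{eq:gap} give the stated rate, and \eqref{eq:excess} gives the bound on the excess risk.
\end{proof}

\end{document}
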